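# The continuous stochastic gradient method can converge to the global maximizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *continuous stochastic gradient method* (CSG) approximates the gradient of an expected cost by a nearest neighbor combination of all previous gradient samples. Its convergence theory concerns first order stationarity. We show that this conclusion cannot be strengthened to local minimality or to second order stationarity. For every $c>0$ and $\varepsilon\in(0,\frac1{20})$ we construct a problem on $[-\varepsilon,1]$ with objective $-\theta^2/2+\mathrm{const}$ and bounded, nondegenerate, additive gradient noise. With probability at least $1-20\varepsilon$, CSG with stepsizes $c/n$ reaches the global minimizer, leaves it again, and converges to the global maximizer. This happens for every starting point and for exact, empirical, exact hybrid and inexact hybrid weights, the last with a prescribed exponent. On the same problem, the ordinary stochastic gradient method almost surely converges to a local minimizer. The sampling distribution satisfies the assumptions of the CSG theory, but it is singular and its ambient dimension is very large.

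## 1. Introduction

Consider the minimization of an expected cost
$$J(\theta)=\int_{\mathcal X}j(\theta,x)\,\mu(\mathrm dx)$$
over a compact convex set $\mathcal P$. The stochastic gradient method (SG) uses each gradient sample once. The CSG method [2] stores all samples and recombines them with integration weights that depend on the current design. Pflug, Grieshammer, Uihlein and Stingl [1] added three cheaper weight rules to the original one. Their main results state that the gradient error vanishes and that a subsequence of the iterates converges to a stationary point. The theory was later extended to constant stepsizes and line searches [3], and rates were conjectured in [4]. To our knowledge, the question of *which* stationary points can occur has not been addressed.

For related methods, much more is known. Gradient descent avoids strict saddles and nondegenerate maximizers from almost every starting point [5]. SG with suitable decreasing stepsizes avoids them almost surely if the noise is nondegenerate [6]; see [7, 8] for extensions. Known failures rely on other features. In [9], SG uses a large constant stepsize and the noise vanishes at the maximizer. The objectives in [10, 11] are nonsmooth, and the method in [12] rescales its gradients adaptively. Since CSG starts like SG and asymptotically follows the full gradient, one might expect it to avoid maximizers as well.

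We show that it does not. The example has one design variable, and its integrand is the quadratic test function of [1, Section 5.1] with the sign reversed and a linear functional of $x$ in place of $x$. The stepsizes are $c/n$, which [1] admits in every parameter dimension. With probability as close to one as we wish, all four weight rules lead from the global minimizer to the global maximizer (Theorem 4.6). The interval depends on the desired probability. The measure is singular, and its dimension and the noise level are very large. On any finite horizon, a piecewise constant density shows the same behavior (Corollary 4.7).

The difficulty is that additive noise carries no information about the location of the maximizer, and the weights see only the distances $|\theta_n-\theta_k|$. The construction therefore has two parts.

First, we show that the bias of the weights can be *prescribed*. Bias in nearest neighbor averages is a classical phenomenon [13]. Here, suitable point configurations produce a bias that is a monomial in the probabilities of finding no sample taken near the current design. By the Stone–Weierstrass theorem, a measure can thus approximate a continuous feedback law in the distances $|\theta_n-\theta_k|$, up to a nonnegative factor, on a whole sequence of scales.

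Second, we choose a law that is periodically switched off. The iterates then drift freely, and the stored designs record how far away the maximizer is. This idea is borrowed from act-and-wait control [14, 15], where it overcomes the odd number limitation of delayed feedback.

Section 2 fixes the setting and Section 3 constructs the example. Section 4 contains the convergence analysis, and Section 5 compares the result with SG.

## 2. Problem setting and definitions

Fix $c>0$, $\beta>1$ and $\varepsilon\in(0,\frac1{20})$.

**Definition 2.1 (Objective function).** Let $\mathcal P=[-\varepsilon,1]$, and let $\mu$ be a probability measure supported in an open bounded set $\mathcal X\subset\mathbb R^{d_{\rm par}}$. Let $b$ be a vector such that $\langle b,X\rangle$ has mean zero and positive variance for $X\sim\mu$. We set
$$j(\theta,x)=-\tfrac12\big(\theta-\langle b,x\rangle\big)^2,\qquad\text{so that}\qquad \nabla_\theta j=-\theta+\langle b,x\rangle,\qquad J(\theta)=-\tfrac12\theta^2+\mathrm{const}.$$

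The stationary points are the global minimizer $1$, the local minimizer $-\varepsilon$ and the global maximizer $0$.

**Assumption 2.2 (Regularity of $\mu$).** There is $M>0$ such that $B_\rho(x)\subset\mathcal X$ and $\mu(B_\rho(x))\ge M\rho^{d_{\rm par}}$ for all $x\in\operatorname{supp}\mu$ and $\rho\in(0,1)$.

In this setting, with stepsizes $c/n$, Assumptions 2.6, 2.7 and 4.2 of [1] all hold.

**Definition 2.3 (CSG and its weights).** Let $X_1,X_2,\dots$ be independent with law $\mu$. Given $\theta_1\in\mathcal P$, the iteration is
$$\hat G_n=\sum_{k=1}^n\alpha_k\nabla_\theta j(\theta_k,X_k),\qquad \theta_{n+1}=\mathrm{Proj}_{\mathcal P}\big(\theta_n-\tfrac cn\hat G_n\big).$$
In iteration $n$, put $\pi_k=|\theta_n-\theta_k|$. The weight $\alpha_k$ is the mass that index $k$ receives from a *base measure* $\nu_n$, in one of two ways.

* *One step.* The mass at $x$ goes to an index $k\le n$ that minimizes the cost $\pi_k+\|x-X_k\|_2$.
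* *Two steps.* The mass at $x$ first moves to a nearest point among $X_1,\dots,X_n$, and then follows the one-step rule.

The four rules of [1, Section 3.1] are as follows.

| Weights | Base measure $\nu_n$ | Assignment |
|---|---|---|
| exact | $\mu$ | one step |
| empirical | empirical measure $\mu_n$ of $X_1,\dots,X_n$ | one step |
| exact hybrid | $\mu$ | two steps |
| inexact hybrid | empirical measure of $\lfloor n^\beta\rfloor$ samples | two steps |

In the last case, the samples are the first $\lfloor n^\beta\rfloor$ terms of an i.i.d. sequence, and they contain $X_1,\dots,X_n$ at deterministic positions. Ties may be broken arbitrarily, also by splitting mass. Other positive coefficients in the cost reduce to this case by rescaling $x$ and $b$.

**Definition 2.4 (Distance profile).** For $u\ge0$, let $\Lambda_n(u)=\#\{k\le n:\pi_k\le u\}$.

## 3. The example

### 3.1. Choosing the feedback

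Put
$$q=0.9,\quad \vartheta=10^{-3},\quad \eta=10^{-7},\quad s=1.01^{-1/c},\quad I=10^7,\quad h=\tfrac1{3I},\quad u_i=ih\ \ (1\le i\le I).$$
Choose $\kappa_0\in(0,(s^2-s^3)/2)$ such that
$$|(x/s^3)^c-1.01^i|\le2\eta\qquad\text{whenever }|x-s^{3-i}|\le\kappa_0,\quad i=1,2.\tag{3.1}$$
Let $A\ge\max\{8/\kappa_0,\ 10/s^3,\ 10^3(1+c)\}$ be a power of two, and let $Q\ge\max\{144\varepsilon^{-4}\eta^{-2},\ e^{4/(c\varepsilon)}\}$ be an integer. Set $R=AQ^4$ and $W_0=e^{-A}/(A^7R)$, and choose a gain $\lambda$ with
$$\frac2{\lambda W_0}\le\frac\vartheta8,\qquad \exp\Big(-\frac{c\lambda W_0}{2A^2}\Big)\le\frac\vartheta8.\tag{3.2}$$

For a large integer $N_0$, the time and length scales are
$$N_l=A^lN_0,\qquad r_l=q^l,\qquad \ell(n)=\max\{0,\lfloor\log_A(n/N_0)\rfloor\},\qquad r(n)=r_{\ell(n)}.$$
The feedback of level $l\ge1$ will pull the iterates to $r_l$ during *stage* $l$, that is, for $N_l\le n<N_{l+1}$.

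**Definition 3.1 (Feedback law).** Let $\chi(x)=\min\{1,\max\{0,x\}\}$. For $0\le z_1\le\dots\le z_I$ define
$$D(z;\kappa)=h\sum_{i=1}^I\chi\big(A^2(z_I-z_i-\kappa)\big),\qquad g(z)=\chi\big(A^2(z_I-1)\big)\,\chi\big(A^2(s^3A-z_I)\big),$$
$$E_l(z)=\begin{cases}q^{-l}-D\big(z;\tfrac12A^{1-l}\big),&l=1,2,\\[2pt] 100\,D\big(z;\tfrac{1-s}A\big)-101\,D\big(z;\tfrac{1-s^2}A\big),&l\ge3,\end{cases}\qquad \Phi_l(z)=\lambda\,g(z)\,\big(E_l(z)-1\big).$$

We will evaluate these functions at $z_i\approx\Lambda_n(u_ir_l)/N_l$. Then $z_I$ is a clock, $g$ is a switch, $D$ is a quantile of the distances, and $E_l$ estimates $\theta_n/r_l$.

In the variables $y_i=e^{-z_i}$, the function $\Phi_l$ vanishes for $y_I\le e^{-A}$. It therefore extends continuously to the compact set $\{1\ge y_1\ge\dots\ge y_I\ge0\}$. By Stone–Weierstrass, there are polynomials $P_l(y)=\sum_{m\in\mathcal M}\sigma_{l,m}y^m$, with a common finite set $\mathcal M\subset\mathbb N_0^I$ and $P_3=P_4=\cdots$, such that
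$$|P_l(e^{-z})-\Phi_l(z)|\le\varepsilon\eta/11.\tag{3.3}$$
Let $\varphi\le\frac14$ be a power of $\frac12$ with $(1+|m|)\varphi\le\frac12$ on $\mathcal M$, where $|m|=\sum_im_i$. Put
$$K=2\max_l\sum_m|\sigma_{l,m}|,\qquad \Gamma=4+1/\varepsilon+18K/\varphi+\lambda.$$

### 3.2. Constructing the measure

Five large integers $w,T,B,L,N_0$ remain. They will be chosen in this order in the proof of Theorem 4.3. Put $\delta=h/(4T)$.

A *type* is a triple $\mathfrak t=(m,U,t)$ with $m\in\mathcal M$, $U\in\{\frac12,2\}$ and $t\in\{h/T,2h/T,\dots,h\}$. Its coefficient is
$$\sigma_{l,\mathfrak t}=\sigma_{l,m}/T\ \text{ if }U=\tfrac12,\qquad \sigma_{l,\mathfrak t}=-\sigma_{l,m}/T\ \text{ if }U=2.$$
Thus $\sum_{\mathfrak t}|\sigma_{l,\mathfrak t}|\le K$. Let $C$ be $L$ times the number of types.

We require that $B$ is an even square, $L\ge3$, $48q^L\le\delta/8$ and $\varphi A^L\in\mathbb N$, and that $N_0\ge CA^L$ is a multiple of $RC/\varphi$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $N_0\to\infty$ with all other constants fixed, uniformly in $n\ge\sqrt{N_0}$. Since $r(n)\ge n^{-1/4}$, we have $n^{-1/3}=o(r(n))$.

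**Definition 3.2 (Alphabets).** An alphabet of type $(m,U,t)$ with $Z$ symbols consists of

* $\varphi Z$ *groups*, each with one *probe* and with $m_i$ *guards of kind $i$* for $1\le i\le I$;
* a *hub* $\mathsf O$ with $Z/4$ symbols;
* a hub $\mathsf O'$ containing the remaining symbols, of which there are at least $Z/4$.

It comes with unit vectors $e_0$, $e_\iota$ for each group $\iota$, and $e_\omega$ for each symbol $\omega$. The position of a symbol is
$$v(\omega)=\begin{cases}0,&\omega\in\mathsf O,\\ e_0/6,&\omega\in\mathsf O',\\ (U+t)e_\iota,&\omega\text{ is the probe of group }\iota,\\ (U+t)e_\iota+(U-u_i)e_0,&\omega\text{ is a guard of kind }i\text{ in group }\iota.\end{cases}$$

All unit vectors introduced in this subsection are mutually orthogonal, and they span $\mathbb R^{d_{\rm par}}$.

**Definition 3.3 (Sampling distribution).** There are $C$ *components*, one for each type $\mathfrak t$ and each $i\in\{1,\dots,L\}$. Component $(\mathfrak t,i)$ carries the levels $l=i,i+L,i+2L,\dots$. It has two alphabets of type $\mathfrak t$: one of size $N_i/C$ for its first level, and one of size $A^L$ for all later levels. Its points are
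$$x=30e_{(\mathfrak t,i)}+\sum_{l=i,i+L,\dots}r_l\big(v(\omega_l)+20q^Le_{\omega_l}\big).$$
Let $\mu^\circ$ be the law of $x$ when the component is chosen uniformly and the symbols $\omega_l$ are then chosen independently and uniformly. Put $n_i=Q^{i-1}N_0/R$ for $1\le i\le5$, so that $n_5=N_{-1}$. Add two atoms $x'=1000e'$ and $x''=1000e''$, and define
$$\mu=p'\delta_{x'}+p''\delta_{x''}+(1-p'-p'')\mu^\circ,\qquad p'=\frac{\varepsilon}{2n_2},\quad p''=\frac{\varepsilon}{n_4}.$$

A *level-$l$ cell* is obtained by fixing a component that carries $l$ and all its symbols up to level $l$. It has $\mu^\circ$-mass $1/N_l$. Its *parent* is the level-$(l-L)$ cell containing it, or the component if $l\le L$. Within each parent, the cells inherit the division into groups and hubs. Let $H_{l,\mathfrak t}$ be the union of the level-$l$ cells of type $\mathfrak t$ with $\omega_l\in\mathsf O$.

**Lemma 3.4 (Geometry of the example).**

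(a) A level-$l$ cell has diameter at most $7r_{l+L}$ and distance at least $20r_{l+L}$ from the rest of $\operatorname{supp}\mu$. The same holds for its parent with $r_l$ in place of $r_{l+L}$.

(b) Within a parent, the distance between points with level-$l$ symbols $\omega,\omega'$ differs from $r_l\|v(\omega)-v(\omega')\|$ by at most $\delta r_l/8$.

(c) In terms of the positions $v$, the hub $\mathsf O$ has distance at least $\frac16$ from all other symbols. Each guard is closer to $\mathsf O'$ than to $\mathsf O$ by at least $\frac1{250}$. A probe has distance $U-u_i$ from its guards of kind $i$, distance $U+t$ from $\mathsf O$, and distance at least $U+t+\frac1{250}$ from all remaining symbols.

(d) Assumption 2.2 holds, and there is a vector $b$ such that, on $\operatorname{supp}\mu$,
$$\langle b,x\rangle=2-(2+2\varepsilon)\frac{1_{\{x=x'\}}}{p'}+2\varepsilon\frac{1_{\{x=x''\}}}{p''}+\frac C\varphi\sum_{l\ge1}\sum_{\mathfrak t}r_l\sigma_{l,\mathfrak t}\big(1_{H_{l,\mathfrak t}}(x)-\mu(H_{l,\mathfrak t})\big).\tag{3.4}$$
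This function has mean zero and positive variance.

*Proof.* The level-$l$ summand of $x$ has norm at most $3r_l$, so the later summands add up to at most $3.5r_{l+L}$. Summands for different symbols differ by at least $20\sqrt2\,r_{l+L}$. This gives (a), and it gives (b) with error $48q^Lr_l$. Part (c) follows from Pythagoras' theorem and $\frac16\le U-u_i\le2$.

For (d), let $\mathcal X$ be the open ball of radius $1002$. By (a), balls of radius $\rho<1$ centered in the support have mass at least a constant times $\rho^{\log A/\log(1/q)}$. This exponent is less than $A^L\le d_{\rm par}$.

Set $\langle b,e_\omega\rangle=C\sigma_{l,\mathfrak t}/(20q^L\varphi)$ for $\omega\in\mathsf O$, and let $b$ be orthogonal to all other vectors of the alphabets. This is consistent because $P_l=P_3$ for $l>L$. The entries of $b$ along $e_{(\mathfrak t,i)}$, $e'$ and $e''$ supply the remaining constants. The right side of (3.4) has mean zero and takes different values at the two atoms. ∎

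The atoms only serve to start the process. Since $\pi_k\le2$, the distances between components and atoms have two consequences for all four rules. Mass leaves a component or atom only if that set contains none of $X_1,\dots,X_n$. Moreover, if $X_1$ is not an atom, then no mass moves onto an atom from elsewhere.

## 4. Convergence analysis

### 4.1. Typical samples

We first define an event that depends only on the samples. On this event, the analysis of the iterates is deterministic.

For $n\ge\sqrt{N_0}$, divide $[n]=\{1,\dots,n\}$ into the $B$ *blocks* $\{k:(i-1)n/B<k\le in/B\}$. We say that an index set $\mathcal I$ *misses* a set if no $X_k$ with $k\in\mathcal I$ lies in it. Consider the following sets. In (S2)–(S4), they are formed separately in each component carrying the level $l\ge1$.

* **(S1)** The components, and the sets $H_{l,\mathfrak t}$ with $l\le\ell(n)+w$. Also, for each component or atom, the set that equals it if the last block misses it and is empty otherwise.
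* **(S2)** For $l\le\ell(n)$ and a nonempty union of blocks $\mathcal I$, the union of the level-$l$ cells missed by $\mathcal I$.
* **(S3)** For $|l-\ell(n)|\le w$ and each of the two hubs, the union of the parents of level-$l$ cells in which the last block misses that hub.
* **(S4)** For $|l-\ell(n)|\le w$ and unions of blocks $\mathcal I_0,\dots,\mathcal I_I$, the set $S(\mathcal I_0,\dots,\mathcal I_I)$. It is the union of the level-$l$ probe cells that are missed by $\mathcal I_0$ and whose guards of kind $i$ are missed by $\mathcal I_i$ for all $i\ge1$.

For $0\le\Lambda\le n$, define
$$f_l(\Lambda)=\begin{cases}(1-\Lambda/n)\,e^{-\Lambda/N_l}&\text{for empirical weights},\\ e^{-\Lambda/N_l}&\text{otherwise.}\end{cases}$$

**Lemma 4.1 (Typical samples).** For large $N_0$, there is an event $\mathcal E$ of probability at least $1-20\varepsilon$ on which the following holds for all base measures.

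(a) $X_k\ne x'$ for $k\le2n_2$, and $X_k\ne x''$ for $k\le n_4$.

(b) The ratios $\nu_n(\{x'\})/p'$ and $\nu_n(\{x''\})/p''$ never exceed $1/(4\varepsilon)$. They are within $\varepsilon\eta r(n)/3$ of $1$ for $n\ge n_3$ and $n\ge n_5$, respectively.

(c) For all $n\ge\sqrt{N_0}$, the deterministic sets in (S1) satisfy $|\nu_n(S)-\mu(S)|\le n^{-1/3}$, and the random ones satisfy $\nu_n(S)=O(n^{-1/3})$. Furthermore,
$$\begin{aligned}\nu_n(S)&\le C^{-1}e^{-2|\mathcal I|/(3N_l)}+n^{-1/3}&&\text{in (S2)},\\ \nu_n(S)&\le C^{-1}e^{-A^Ln/(6BN_l)}+n^{-1/3}&&\text{in (S3)},\\ \nu_n(S)&=\frac\varphi C\,f_l(|\mathcal I_0|)\prod_{i=1}^Ie^{-m_i|\mathcal I_i|/N_l}+o(1)&&\text{in (S4)}.\end{aligned}$$

*Proof.* Part (a) fails with probability at most $2\varepsilon$.

The empirical frequencies $\hat p_n$ of an event of probability $p$ form a reverse martingale. Doob's inequalities give
$$\mathbb P\big(\sup_n\hat p_n>xp\big)\le\frac1x,\qquad \mathbb P\big(\sup_{n\ge k}|\hat p_n-p|>xp\big)\le\frac1{x^2kp}.$$
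There are two atoms and two sample sequences, so the first claim in (b) fails with probability at most $16\varepsilon$. For the second claim, take $x=\varepsilon\eta q^i/3$ and $k=A^in_3$ or $k=A^in_5$, and sum over $i\ge0$. Both $n_3p'$ and $n_5p''$ are at least $\varepsilon Q/2$. The failure probability is thus at most $144/(\varepsilon^3\eta^2Q)\le\varepsilon$.

For (c), we first compute expectations. Let $X$ be an independent sample. Then $\mathbb E\nu_n(S)$ is a convex combination of $\mathbb P(X\in S)$ and $\frac1n\sum_k\mathbb P(X_k\in S)$, in which the latter has weight $0$, $1$ or $n/\lfloor n^\beta\rfloor=o(1)$.

Conditionally on any one sample, $\mathcal I$ misses a given set of mass $p$ with probability at most $(1-p)^{|\mathcal I|-1}$. This gives the expectation bound $B/n$ for the random sets in (S1), and the exponential terms in (S2) and (S3). For (S3), we use that a hub has $\mu^\circ$-mass at least $A^L/(4N_l)$.

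In (S4), the probes have total mass $(1+o(1))\varphi/C$. Put $m_0=1$. A given probe belongs to $S$ with probability
$$\prod_{k=1}^n\Big(1-\frac{1-p'-p''}{N_l}\sum_{i=0}^Im_i1_{\{k\in\mathcal I_i\}}\Big)=\prod_{i=0}^Ie^{-m_i|\mathcal I_i|/N_l}+o(1),$$
because $n/N_l\le A^{w+1}$. Conditioning on $X_k$ lying in this probe replaces the $k$th factor on the left by $1_{\{k\notin\mathcal I_0\}}$. This explains the extra factor in $f_l$ for empirical weights.

It remains to show $|\nu_n(S)-\mathbb E\nu_n(S)|\le n^{-1/3}$. For deterministic sets, this follows from Hoeffding's inequality. Each random set is built from disjoint units of equal mass (cells, parents, groups, or a single component or atom). The contribution of a unit depends only on the samples in it.

* Suppose the units have mass greater than $n^{-0.95}$, which does not occur in (S4). Then $S$ is empty except with probability $n\exp(-n^{0.05}/(8B))$.
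* Otherwise, truncate each unit's contribution to $n\mu_n(S)$ at $n^{0.1}$. By the binomial tail bound, this changes nothing except with probability $n\exp(-n^{0.1})$. One sample affects $\mu(S)$ and the truncated $\mu_n(S)$ by at most $2n^{-0.9}$. By McDiarmid's bounded differences inequality, each deviates from its mean by more than $n^{-1/3}/2$ with probability at most $2\exp(-n^{2/15}/8)$. The additional samples of the inexact hybrid rule are handled by Hoeffding's inequality, conditionally on $X_1,\dots,X_n$.

There are $O(\log n)$ sets for each $n$. The failure probabilities therefore sum over $n\ge\sqrt{N_0}$ to less than $\varepsilon$ for large $N_0$. ∎

From now on we work on $\mathcal E$, with any of the four rules and any starting point.

### 4.2. Error in the search direction

In iteration $n$, write $\alpha=\sum_k\alpha_k\delta_{X_k}$ and
$$a_n=2-(2+2\varepsilon)\frac{\alpha(\{x'\})}{p'}+2\varepsilon\frac{\alpha(\{x''\})}{p''},\qquad \Delta_{l,\mathfrak t}=\frac C\varphi\big(\alpha(H_{l,\mathfrak t})-\mu(H_{l,\mathfrak t})\big).$$
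By (3.4),
$$\hat G_n=-\sum_k\alpha_k\theta_k+a_n+\sum_{l\ge1}r_l\sum_{\mathfrak t}\sigma_{l,\mathfrak t}\Delta_{l,\mathfrak t}.\tag{4.1}$$

**Lemma 4.2 (A priori bounds).** For $n\ge\sqrt{N_0}$ we have $|\Delta_{l,\mathfrak t}|\le2/\varphi$ and $|\hat G_n|\le\Gamma$. Moreover,
$$\begin{aligned}a_n&=2&&(n\le2n_2),&\qquad |a_n+2\varepsilon|&\le\varepsilon\eta&&(n_3\le n\le n_4),\\ a_n&\le\tfrac12&&(n\ge n_3),& |a_n|&\le\varepsilon\eta\,r(n)&&(n\ge n_5).\end{aligned}$$

*Proof.* An atom has its $\nu_n$-mass under $\alpha$ if it occurs among $X_1,\dots,X_n$, and mass zero otherwise. By Lemma 4.1(b) for $\mu_n$, the atoms have occurred by the times $n_3$ and $n_5$, respectively. The claims about $a_n$ follow, as does $|a_n|\le3+1/\varepsilon$.

By (S1), each component has $\alpha$-mass at most $1/C+O(n^{-1/3})\le2/C$. This bounds $\Delta_{l,\mathfrak t}$. The bound on $\hat G_n$ follows from (4.1) and $\sum_{l\ge1}r_l=9$. ∎

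We now identify the last term of (4.1). Define
$$z_{l,t}=\Big(\frac{\Lambda_n((u_i+t)r_l)}{N_l}\Big)_{i=1}^I,\qquad W_{l,t}=f_l\big(\Lambda_n((\tfrac12+t)r_l)\big)-f_l\big(\Lambda_n((2+t)r_l)\big)\in[0,1],$$
$$F_n=\sum_{l\ge1}\frac{r_l}T\sum_tW_{l,t}\,P_l(e^{-z_{l,t}}).$$

**Theorem 4.3 (The weights realize the feedback).** The integers $w,T,B,L,N_0$ can be chosen so that the following holds. If $n\ge n_1$ and $|\hat G_k|\le\Gamma r(k)$ for $\sqrt{N_0}\le k<n$, then
$$|\hat G_n+\theta_n-a_n-F_n|\le\varepsilon\eta\,r(n).$$

*Proof.* Write $\ell=\ell(n)$ and $r=r(n)$. For $\mathfrak t=(m,U,t)$ put
$$\psi_{l,\mathfrak t}=f_l\big(\Lambda_n((U+t)r_l)\big)\,e^{-\langle m,z_{l,t}\rangle}.$$
By (4.1), the quantity to be estimated is
$$\sum_k\alpha_k(\theta_n-\theta_k)+\sum_{l\ge1}r_l\sum_{\mathfrak t}\sigma_{l,\mathfrak t}(\Delta_{l,\mathfrak t}-\psi_{l,\mathfrak t}).\tag{4.2}$$
By (S1), the mass that leaves its component or atom is $O(n^{-1/3})$. We include it in the error terms below.

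*Step 1: regularity of the path.* We have $r(k)\le2(n/k)^{1/4}r$ for $k\le n$. The hypothesis gives $|\theta_{k+1}-\theta_k|\le c\Gamma r(k)/k$ for $n/\sqrt B\le k<n$. Hence $\pi_k\le3c\Gamma r$ for $k>n/2$. On each block after the first $\sqrt B$, the numbers $\pi_k$ vary by at most $2c\Gamma B^{-3/8}r$. We require
$$3c\Gamma\le q^{-w}/10,\qquad 2c\Gamma B^{-3/8}\le\delta q^w/2.\tag{4.3}$$
Then this variation is at most $\delta r_l/2$ for all $l\le\ell+w$. In particular, $\pi_k\le\delta r_l/2$ on the last block.

*Step 2: fine and coarse levels.* By Lemma 4.2, the levels $l>\ell+w$ contribute at most $27Kq^wr/\varphi$ to (4.2).

Let $l<\ell-w$. Then $\pi_k\le r_l/10$ for $k>n/2$, so $\psi_{l,\mathfrak t}\le e^{-n/(2N_l)}$. Consider a level-$l$ cell containing a sample with $k>n/2$. The first step of a two-step rule keeps its mass inside the cell, by Lemma 3.4(a). This mass is then assigned at cost less than $r_l/8$.

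The set $H_{l,\mathfrak t}$ has distance greater than $r_l/8$ from the rest of the support. So the mass of this cell neither enters nor leaves $H_{l,\mathfrak t}$. By (S1) and (S2),
$$|\Delta_{l,\mathfrak t}|\le\varphi^{-1}e^{-n/(3N_l)}+O(n^{-1/3}).$$
Altogether, the levels with $|l-\ell|>w$ contribute at most
$$\frac{Kr}\varphi\Big(27q^w+2\sum_{i>w}q^{-i}e^{-A^i/3}\Big)+o(r).\tag{4.4}$$

*Step 3: levels with $|l-\ell|\le w$.* Fix $l$ and $\mathfrak t$, write $H=H_{l,\mathfrak t}$, and put $u_0=U$. Regard a probe as its own guard of kind $0$.

Consider a parent in which both hubs contain a sample from the last block. Its mass stays inside it. By Lemma 3.4(b,c) and Step 1, the one-step rule acts as follows.

* Mass in $\mathsf O$ stays in $H$.
* Mass in $\mathsf O'$, or in a guard of kind $i\ge1$, stays outside $H$.
* Mass in a probe moves to $H$ if no guard of any kind $i\ge0$ in its group contains a sample with $\pi_k\le(u_i+t+\delta)r_l$.
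* Mass in a probe stays outside $H$ if such a guard contains a sample with $\pi_k\le(u_i+t-\delta)r_l$.

Indeed, seen from a probe, the best sample in $\mathsf O$ has cost between $(U+t-\delta/8)r_l$ and $(U+t+5\delta/8)r_l$. A sample in one of its guards of kind $i$ has cost $\pi_k+(U-u_i)r_l$, up to $\delta r_l/8$. All other samples outside $\mathsf O$ cost more than the best one in $\mathsf O$.

Let $\mathcal I_i^+$ be the union of the blocks that meet $\{k:\pi_k\le(u_i+t+\delta)r_l\}$. Let $\mathcal I_i^-$ be the union of the blocks contained in $\{k:\pi_k\le(u_i+t-\delta)r_l\}$. These sets depend on the iterates, but Lemma 4.1 covers all unions of blocks simultaneously. Step 1 gives
$$\Lambda_n((u_i+t-2\delta)r_l)-\frac n{\sqrt B}\le|\mathcal I_i^-|\le|\mathcal I_i^+|\le\Lambda_n((u_i+t+2\delta)r_l)+\frac n{\sqrt B}.\tag{4.5}$$

Allow an error of twice the mass of the two sets (S3), plus $O(n^{-1/3})$. For the one-step rules, $\alpha(H)-\mu(H)$ then lies between the two numbers $\nu_n(S(\mathcal I_0^\pm,\dots,\mathcal I_I^\pm))$.

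For the two-step rules, the same description applies to hubs, to guards and to probes that contain a sample. (The first step takes the mass of a guard to $\mathsf O'$, to another guard, or to a probe. The last possibility is treated in Step 4.) The mass of a probe without samples first moves to one of its guards, if any has been sampled, and then stays outside $H$. If none has been sampled, it moves to $\mathsf O$ and stays there. The probe mass that reaches $H$ thus lies between the two numbers
$$\nu_n\big(S(\mathcal I_0^\pm,\dots,\mathcal I_I^\pm)\big)-\nu_n\big(S([n],\mathcal I_1^\pm,\dots,\mathcal I_I^\pm)\big)+\nu_n\big(S([n],\dots,[n])\big).\tag{4.6}$$

*Step 4: placement of the guards.* With the positions of Definition 3.2, an unsampled guard may have its own probe as nearest sample. Its mass would then follow that probe. To exclude this, **we make one change to Definition 3.2, which is in force throughout the paper.**

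For a fixed type, take the graph whose vertices are the two hubs, the probes, and the guard positions, one for each group and kind. Give its edges the lengths
$$\begin{gathered}\text{probe--}\mathsf O:\ U+t,\qquad \text{probe--own guard of kind }i:\ U-u_i,\\ \text{guard of kind }i\text{--}\mathsf O':\ U-u_i-\tfrac1{100},\qquad \mathsf O\text{--}\mathsf O':\ \tfrac16.\end{gathered}$$
The change needs $U>2u_I+t+\frac1{50}$, so that $\mathsf O'$ remains farther from a probe than $\mathsf O$. We therefore **replace $U\in\{\frac12,2\}$ by $U\in\{0.7,\,2\}$**, in the types, the signs of $\sigma_{l,\mathfrak t}$ and $W_{l,t}$.

Let $\varrho$ be the shortest path metric of this graph, truncated at $2.5$. Inspection of the paths gives the following.

* The listed edge lengths are the actual distances.
* A probe has distance at least $U+t+\frac1{250}$ from $\mathsf O'$ and from all other groups.
* A guard is closer to $\mathsf O'$ than to $\mathsf O$, and also than to *any probe*, by at least $\frac1{100}$.
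* $\mathsf O$ has distance at least $\frac16$ from all other vertices.

Realize $\varrho$ by the Fréchet embedding $v(\omega)=(\varrho(\omega,\omega'))_{\omega'}$, in coordinates that replace $e_0$ and the $e_\iota$, and **use the maximum norm on $\mathbb R^{d_{\rm par}}$** in Definition 2.3. The theory of [1] admits every norm on $\mathcal X$.

Lemma 3.4 remains true, with $20$ replaced by $13$ in part (a), since summands for different symbols now differ by at least $20r_{l+L}$. Only the fact that this separation exceeds the diameter bound $7r_{l+L}$ by more than $r_{l+L}$ is used. Place the atoms at $x'=1000e'$ and $x''=-1000e'+e''$. They are then farther from each other than from the components, and $b$ can still take arbitrary values on them. Lemma 4.1 involves no distances and is unaffected.

With this geometry, the first step takes the mass of a guard to a guard or to $\mathsf O'$, so it stays outside $H$. Hence (4.6) bounds $\alpha(H)-\mu(H)$, with the same error as for the one-step rules.

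*Step 5: summing over the types.* Insert the formula for (S4), and replace each $|\mathcal I_i^\pm|$ by $\Lambda_n((u_i+t)r_l)$. At most two products are affected. Each has at most $1/(2\varphi)$ factors, which are monotone and take values in $[0,1]$.

By (4.5), a factor changes by at most $(1+A^{w+1})/\sqrt B$ plus its variation over the thresholds in $(u_i+t-2\delta,\,u_i+t+2\delta]$. These intervals are disjoint for different $t$, so the variations sum to at most $1$.

Since $n/N_l\ge A^{-w}/R$, we obtain $\Delta_{l,\mathfrak t}=\psi_{l,\mathfrak t}+\psi'_{l,\mathfrak t}$ up to an error whose average over $t$ is at most $\varphi^{-1}\Xi+o(1)$, where
$$\Xi=\frac1T+\frac{1+A^{w+1}}{\sqrt B}+4e^{-A^{L-w}/(6BR)}.$$
Here $\psi'_{l,\mathfrak t}=0$ for the one-step rules, and
$$\psi'_{l,\mathfrak t}=e^{-(1+|m|)n/N_l}-e^{-n/N_l}e^{-\langle m,z_{l,t}\rangle}$$
for the two-step rules. This term does not depend on $U$, so it cancels in the sum over $\mathfrak t$. The levels with $|l-\ell|\le w$ therefore contribute at most
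$$10q^{-w}K\varphi^{-1}\,\Xi\,r+o(r).\tag{4.7}$$

*Step 6: the first sum in (4.2).* Let $x$ lie in a component that the last block does not miss. Let $l$ be the lowest level of this component such that $l>\ell$ or the last block misses the level-$l$ cell of $x$. The parent of this cell contains a sample from the last block. Hence the mass at $x$ is assigned to an index with $\pi_k\le\delta r+7r_l$.

Exactly $C/L$ components carry a given level. By (S1) and (S2),
$$\sum_k\alpha_k\pi_k\le\delta r+\frac{7r}L\Big(18+\sum_{i\ge0}q^{-i}e^{-A^i/(2B)}\Big)+o(r).\tag{4.8}$$

Choose $w$, then $T$, then $B$, then $L$, and finally $N_0$ sufficiently large. Then (4.3) holds, and (4.4), (4.7) and (4.8) add up to at most $\varepsilon\eta r$. ∎

### 4.3. Behavior of the iterates

**Lemma 4.4 (Initial phase).** We have $\theta_n=-\varepsilon$ for $n_2\le n\le2n_2$, and $\theta_n=1$ for $n_4\le n\le N_1$.

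*Proof.* Let $n_1\le n<N_1$. Then $r(n)=1$, so Theorem 4.3 applies by Lemma 4.2. All $g(z_{l,t})$ vanish, because $n<N_l$. By (3.3), $|\hat G_n+\theta_n-a_n|\le2\varepsilon\eta$.

For $n\le2n_2$ this gives $\hat G_n\ge\frac12$, and for $n_3\le n\le n_4$ it gives $\hat G_n\le-\varepsilon/2$. Since $\frac{c\varepsilon}2\log Q\ge2$, the iterates reach $-\varepsilon$ by time $n_2$ and stay there until $2n_2$. They then reach $1$ by time $n_4$. They remain there because $a_n\le\frac12$. ∎

For $l\ge1$ put
$$N_l'=N_l+4N_{l-2},\qquad M_l=s^3N_{l+1},\qquad M_l'=\lceil M_l\rceil+2N_{l-2}.$$
We call $[N_l,N_l')$ the *transit*, $[N_l',M_l']$ the *hold* and $[M_l',N_{l+1}]$ the *wait* of stage $l$. We will prove:

* **(P1)** $0.99r_l\le\theta_n\le1.16r_l$ for $N_l\le n\le N_{l+1}$.
* **(P2)** $|\theta_n-r_l|\le\vartheta r_l$ in the hold.
* **(P3)** $|\theta_n-Y_l(n/M_l)^c|\le\eta r_l$ in the wait, where $Y_l=\theta_{M_l'}(M_l/M_l')^c$ satisfies $|Y_l-r_l|\le\vartheta r_l$.

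Since $s^{-3c}=1.01^3$, these properties imply $0.998r_l\le\theta_n\le1.032r_l$ after the transit.

**Lemma 4.5 (The stored designs reveal the position).** Let $N_l\le n<N_{l+1}$ with $l\ge1$, and suppose that (P1)–(P3) hold up to time $n$. Then
$$\big|F_n-\gamma_n(\theta_n-r_l+\xi_nr_l)\big|\le\varepsilon\eta r_l$$
for some $|\xi_n|\le\vartheta/4$ and $0\le\gamma_n\le\lambda$. Moreover, $\gamma_n\ge\lambda W_0$ for $N_l+3N_{l-2}\le n\le M_l-N_{l-2}$, and $\gamma_n=0$ for $n\ge M_l'$.

*Proof.* *The clock.* All $\theta_k$ with $2N_{l-2}\le k\le n$ lie in $[0.99r_l,1.29r_l]$. Thus
$$n-2N_{l-2}\le\Lambda_n(u)\le n\qquad\text{for }u\ge r_l/3.\tag{4.9}$$
It follows that $g(z_{l,t})=1$ for $N_l+3N_{l-2}\le n\le M_l-N_{l-2}$, and that $g(z_{l,t})=0$ for $n\ge M_l'$.

It also follows that $g(z_{l',t})=0$ for $l'\ne l$. For $l'>l$ we use $n<N_{l'}$, and for $l'<l$ we use $n-2N_{l-2}\ge s^3N_l$. Furthermore, $W_{l',t}\le e^{-n/(2N_{l'})}$ for $l'<l$, so $\sum_{l'}r_{l'}W_{l',t}\le11r_l$.

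Set $\gamma_n=\frac\lambda T\sum_tW_{l,t}\,g(z_{l,t})$. By (3.3), it suffices to show, for every $t$,
$$W_{l,t}\ge W_0\qquad\text{and}\qquad |E_l(z_{l,t})-\theta_n/r_l|\le\vartheta/4.$$

*The gain.* At least $N_l/(A^6R)$ indices satisfy $0.71r_l\le\pi_k\le2r_l$. For $l\le6$, take $n_2\le k\le2n_2$, where $\pi_k=\theta_n+\varepsilon$ and $r_l>\frac12$. For $l\ge7$, take the hold of stage $l-6$, where $0.71r_l\le\pi_k\le0.9r_l$. Since $-f_l'\ge e^{-A}/(AN_l)$ on $[0,n]$, we get $W_{l,t}\ge W_0$.

*The position.* Call $k\le n$ *exceptional* if $k<2N_{l-2}$ or if $k$ lies in a transit. There are at most $7N_{l-2}$ such indices. All other indices satisfy
$$\theta_k\ge\theta_n-0.06r_l.\tag{4.10}$$
Indeed, if $n$ lies in the transit, then $\theta_k\ge0.998r_{l-1}$ and $\theta_n\le1.16r_l$. Otherwise $\theta_k\ge0.998r_l$ and $\theta_n\le1.032r_l$.

Let $\mathcal N(u)=\#\{k\le n:u<\pi_k\le(\frac13+t)r_l\}$. Suppose that some $d\in[0,0.3r_l]$ satisfies
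$$\mathcal N(u)\ge\kappa N_l+N_{l-2}\ \text{ for }u\le d-5\eta r_l,\qquad \mathcal N(u)\le\kappa N_l\ \text{ for }u\ge d+5\eta r_l.\tag{4.11}$$
Then the definition of $D$ gives $|r_lD(z_{l,t};\kappa)-d|\le(5\eta+2h)r_l\le6\eta r_l$.

For $l\le2$, take $d=1-\theta_n$ and $\kappa N_l=N_1/2$. The indices in $[N_0,N_1]$ have $\pi_k=d$, which gives the first inequality in (4.11). Only exceptional indices have $\pi_k>d$, which gives the second. To see this, note that during the transit of stage $1$ all other indices have $\theta_k=1$. Afterwards $d>0.06r_l$, and (4.10) applies. This proves the claim about $E_l$ for $l\le2$.

For $l\ge3$ and $i=1,2$, put
$$y_i=1.01^iY_{l-2},\qquad d_i=y_i-\theta_n\in[0.08r_l,\,0.3r_l].$$
By (3.1) and (P3), every $k\in[(s^{3-i}-\kappa_0)N_{l-1},N_{l-1}]$ has $\theta_k>y_i-5\eta r_l$.

Conversely, let $k$ be nonexceptional with $\pi_k>d_i+5\eta r_l$. By (4.10), $\theta_k>y_i+5\eta r_l$. This forces $k$ to lie in the wait of stage $l-2$, with $k>(s^{3-i}+\kappa_0)N_{l-1}$.

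Since $\kappa_0N_{l-1}\ge8N_{l-2}$, condition (4.11) holds with $d=d_i$ and $\kappa=(1-s^{3-i})/A$. Finally, $100y_2=101y_1$ gives
$$100d_2-101d_1=\theta_n.$$
Hence $|E_l(z_{l,t})-\theta_n/r_l|\le201\cdot6\eta\le\vartheta/4$. ∎

**Theorem 4.6 (Main theorem).** Let $c>0$, $\beta>1$ and $\varepsilon\in(0,\frac1{20})$. There are a problem as in Definition 2.1 satisfying Assumption 2.2, with the maximum norm on $\mathcal X$, integers $A,N_0\ge2$, and an event of probability at least $1-20\varepsilon$ on which the following holds. For each of the four weight rules and every $\theta_1\in\mathcal P$, the CSG iterates with stepsizes $c/n$ satisfy
$$\theta_n=1\quad\text{for }N_0\le n\le AN_0,$$
$$0.99\cdot0.9^l\le\theta_n\le1.16\cdot0.9^l\quad\text{for }A^lN_0\le n\le A^{l+1}N_0,\ l\ge1.$$
In particular, $\theta_n$ converges to the global maximizer $0$, an interior point with $J''(0)=-1$.

*Proof.* The first claim is contained in Lemma 4.4. We prove (P1)–(P3), together with $|\hat G_n|\le\Gamma r(n)$, by induction on $n$.

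In stage $l$, put $v_n=\theta_n/r_l-1$. By Lemma 4.4 or by the previous stage, $0.1\le v_{N_l}\le0.147$. Theorem 4.3 and Lemmas 4.2 and 4.5 give
$$\hat G_n/r_l=-(1+v_n)+\gamma_n(v_n+\xi_n)+\zeta_n,\qquad|\zeta_n|\le3\varepsilon\eta\le\eta.\tag{4.12}$$
In particular, $|\hat G_n|\le\Gamma r_l$.

Let $V_n$ denote either $\max\{0,v_n-\vartheta/4\}$ or $\max\{0,-v_n-\vartheta/4\}$. The projection increases neither quantity, because $r_l\in\mathcal P$. For $N_0\ge c\lambda$, (4.12) yields
$$V_{n+1}\le\Big(1-\frac{c\gamma_n}n\Big)V_n+\frac{2c}n.$$
At most $7N_{l-2}$ steps of stage $l$ before $M_l'$ lie outside $[N_l+3N_{l-2},M_l-N_{l-2}]$. Together they increase $V_n$ by at most $14c/A^2\le\vartheta/8$. Inside this interval,
$$V_{n+1}-\frac2{\lambda W_0}\le\Big(1-\frac{c\lambda W_0}n\Big)\Big(V_n-\frac2{\lambda W_0}\Big).$$
Over its first $N_{l-2}$ steps, the sum of $1/n$ is at least $1/(2A^2)$.

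By (3.2), we conclude that $V_n\le V_{N_l}+\vartheta/4$ up to time $M_l'$, and that $V_n\le3\vartheta/8$ in the hold. This proves (P1) up to time $M_l'$, and (P2) with $5\vartheta/8$ in place of $\vartheta$. Since $(M_l/M_l')^c\ge1-3c/A^2$, it also gives $|Y_l-r_l|\le\vartheta r_l$.

In the wait, $\gamma_n=0$, so before projection
$$\theta_{n+1}=(1+c/n)\theta_n-c\zeta_nr_l/n.$$
Let $\Pi_n=\prod_{k=M_l'}^{n-1}(1+c/k)$, so that $\Pi_n=(n/M_l')^c+o(1)\le1.04$. By induction,
$$|\theta_n-\Pi_n\theta_{M_l'}|\le(\Pi_n-1)\eta r_l,$$
and the projection is inactive. For large $N_0$, this proves (P3) and the rest of (P1). ∎

**Corollary 4.7 (Measures with a density).** Fix a weight rule, a starting point and $n^*\ge N_0$. There is a finite mixture of uniform distributions on balls, giving the same $\nabla J$, for which the iterates satisfy $0.9r(n)<\theta_n<1.2r(n)$ for all $N_0\le n\le n^*$ with probability at least $1-21\varepsilon$.

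*Proof.* Partition $\operatorname{supp}\mu$ into finitely many Borel sets of diameter at most $\rho$. Replace each sample by the $\mu$-barycenter of its set plus an independent uniform vector from $B_\rho(0)$. This preserves the mean and moves each sample by at most $2\rho$.

Fix an outcome in $\mathcal E$. Every sequence $\rho\to0$ has a subsequence along which the first $n^*$ iterates converge, and along which the mass assignments converge weakly as probability measures on $\overline{\mathcal X}\times[n]^2$. The minimality conditions in Definition 2.3 are closed. The limit is therefore a CSG run for $\mu$, with some splitting of ties, and Theorem 4.6 applies to it. Hence the stated bounds hold for all small $\rho$, and Fatou's lemma completes the proof. ∎

## 5. Comparison with SG

The failure is caused by the weights, since SG succeeds on the same problem with the same stepsizes.

**Proposition 5.1 (SG finds a local minimizer).** For every problem as in Definition 2.1 and every starting point, projected SG with stepsizes $c/n$ converges almost surely to $-\varepsilon$ or to $1$.

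*Proof.* Avoidance results of this kind go back to [6]; we give a direct argument. With $b_n=\langle b,X_n\rangle$, the iteration is
$$\theta_{n+1}=\mathrm{Proj}_{\mathcal P}\big(\theta_n+\tfrac cn(\theta_n-b_n)\big).$$
The series $\sum cb_n/n$ converges almost surely. Suppose that $\theta_k\ge\rho>0$ at a time $k$ after which all sums of consecutive terms of this series are at most $\rho/4$ in absolute value.

Sum the iteration from $k$, or from the last visit to $1$ if that is later. This shows that $\theta_n\ge3\rho/4$ for all $n\ge k$. Since $\sum1/n=\infty$, the point $1$ is visited infinitely often, and the same summation gives $\theta_n\to1$. The negative side is analogous. Hence $\theta_n$ converges to $-\varepsilon$, $0$ or $1$.

If $\theta_n\to0$, the projection is inactive from some time $N$ on. Solving the linear recursion gives
$$\theta_N=\sum_{n\ge N}\frac{c\,b_n}{n\prod_{k=N}^n(1+c/k)}.$$
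For fixed $N$, the right side is independent of $\theta_N$. By Lévy's theorem [16], an almost surely convergent series of independent variables has an atom only if the product of the largest atom masses of its terms is positive. That product is zero here, because the $b_n$ are identically distributed and not constant. The equality therefore has probability zero for each $N$. ∎

## 6. Conclusion and Outlook

Under the assumptions of [1], stationarity in the CSG convergence theorem cannot be replaced by local minimality or by a second order condition, for any of the four weight rules. Random initialization, a quadratic integrand and nondegenerate noise do not prevent this. In the example the gradient error does tend to zero, by (4.12). It is nevertheless large enough to reverse the motion at every scale.

The construction uses stepsizes $c/n$, the maximum norm on $\mathcal X$, and a singular measure in very high dimension, with constants far beyond the reach of numerical experiments. We do not know whether the phenomenon persists for constant stepsizes or for the Euclidean norm. It also remains open whether a density bounded above and below guarantees avoidance of maximizers in the limit. Corollary 4.7 shows that a density alone does not prevent arbitrarily long ascents.
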